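# Reasoning about Independence in Propositionalized Relational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence in relational data is tested on a table with one row per base item and a multiset of values in each cell. We show that relational *d*-separation does not imply independence in this table, even when the rows are independent and identically distributed. For acyclic models and non-overlapping conditioning variables, we characterize the independencies that hold for all tied parameters and all weightings of a given set of rows. We then introduce *table separation*, a graphical criterion that is sound and complete for rows whose neighborhoods are trees with no missing to-one relationships. It runs in time linear in a graph built from the model and the query. Both results allow intrinsic attributes to cause relationships. The criterion depends on cycles as well as paths, and we prove that no graph can reproduce it by *d*-separation.

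## 1. Introduction

Maier, Marazopoulou, and Jensen (2013a) defined relational *d*-separation in order to connect the structure of a relational model to statistical tests. Their definition concerns one base item at a time, with its random variables individually identified. The tests, however, pool many base items into a table and discard those identities. In this paper, we determine which independencies survive that step.

Our contributions are:

- A definition of independence in the table that allows attributes to cause relationships (Section 4)
- A necessary and sufficient condition, on arbitrary skeletons, for queries whose conditioning variables do not overlap (Section 5.1)
- A graphical criterion that is sound and complete for *regular* rows, whose neighborhoods are trees with no missing to-one relationships (Sections 5.2 and 5.3)
- A proof that these independencies cannot be represented by *d*-separation (Section 6)

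Throughout, models are acyclic, and a table may omit or reweight rows on the basis of the skeleton.

### 1.1 From Ground Graphs to Tables

For a Bayesian network, one theorem does two jobs. The rules of *d*-separation identify exactly the independencies that the structure guarantees (Geiger and Pearl, 1988; Meek, 1995), and these are also the independencies of the data table, because every row is a draw from the network.

Neither part transfers automatically to relational models. The rows of a table come from neighborhoods of different shapes, and a cell does not record which value belongs to which item. In addition, the parameters of a ground graph are tied, whereas the classical completeness proofs choose a separate distribution for each node.

### 1.2 Why the Table Matters

Constraint-based algorithms such as RCD (Maier et al., 2013b) see the data only through tests on such tables. Maier et al. (2013a, Section 7.3) found that 14.9% of their *d*-separated queries were significant in more than one trial. They traced a small number of cases to an interaction between aggregation and degree, and they called for better tests. They also left open how independence relates to the existence of relationships.

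We show that better tests on the table cannot close the gap, because the predicted independence can be false in the table itself. A different criterion is needed.

## 2. Example

In the organization model of Maier et al. (2013a), the competence of employees causes the success of their products, which causes the revenue of the funding business units. Relational *d*-separation says that an employee's competence is independent of those revenues, given the success of the employee's products and the competence of the co-workers.

Let competence be a fair bit, and let success be the sum of the developers' competence modulo 2. Let revenue indicate whether a unit funds more than one product. Ann and Bob each develop two products and have two co-workers, who develop one product each. Ann has one co-worker on each product, while both of Bob's are on the same product. The four products belong to four units, and each of Bob's units funds one further product.

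Consider the rows whose co-worker competences are $\{1,1\}$ and whose successes are $\{0,0\}$. Such a row is either Ann's, with competence 1, or Bob's, with competence 0. The revenue cell reveals which. In the table, revenue therefore *determines* competence given these conditioning values.

Differences between neighborhoods are not the only cause of failure. Suppose every product has two developers, who develop nothing else. Each employee has independent fair bits $A_1,A_2$ and two effects $W=W'=A_1\oplus A_2$. From the product perspective the rows are independent and identically distributed, and the developers' $A_1$ and $A_2$ *d*-separate their $W$ from their $W'$.

Now let the cells for $A_1$ and $A_2$ both be $\{0,1\}$. The table does not say how these values are paired. Depending on the pairing, the cells for $W$ and $W'$ are both $\{0,0\}$ or both $\{1,1\}$. The pairing is a hidden common cause that was created by building the table.

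## 3. Semantics and Alternatives

The examples reflect two features of the data that tests receive.

(1) *Rows are pooled*: The shape of a neighborhood varies from row to row and can confound any variables that respond to it. We assume nothing about the distribution of shapes.

(2) *Cells are bags*: A cell is a multiset, or *bag*, of values. Every aggregate of a relational variable is a function of its bag, so the bag is the most that a column can record.

One alternative is to condition on the entire neighborhood, with the conditioning values in place. This restores the meaning of ground *d*-separation, but it compares only rows with isomorphic neighborhoods. Another is to condition on averages, which requires assumptions about the form of the mechanisms. We keep the table and allow arbitrary mechanisms.

## 4. Concepts of Relational Models and Tables

We follow Maier et al. (2013a). A *schema* has entity classes, relationship classes on two or more distinct entity classes, attribute classes, and cardinalities $\mathit{card}(R,E)\in\{\text{ONE},\text{MANY}\}$. A *skeleton* $\sigma$ is a finite graph of items. Each relationship item is adjacent to one entity of each participating class. If $\mathit{card}(R,E)=\text{ONE}$, an entity of class $E$ is adjacent to at most one item of class $R$.

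A *relational path* is an alternating sequence of incident classes. It contains no triple $[E,R,E]$, and it contains $[R,E,R]$ only if $\mathit{card}(R,E)=\text{MANY}$. The *terminal set* $P|_i$ is obtained by following $P$ from item $i$, discarding at each step the items reached at earlier steps.

A *model* is a set of dependencies $D.A'\to[I].A$, where $D$ is a relational path from $I$, that is acyclic on attribute classes. Its *ground graph* has an edge $j.A'\to i.A$, labeled by the dependency, for each $j\in D|_i$. The *parameters* give each attribute class a finite set of values and a single conditional distribution. This distribution takes one bag of parent values per dependency.

Fix a perspective $B$. A *column* is a relational variable $P.A$ whose path starts at $B$. A *row* is a pair $\rho=(\sigma,b)$, where $b$ is an item of class $B$. The *instances* of $P.A$ in this row are the nodes $i.A$ with $i\in P|_b$, and its *cell* is the bag of their values. A query consists of disjoint finite sets of columns $\mathbf X,\mathbf Y,\mathbf Z$. We write $\mathbf Z|_b$ for the set of all instances of $\mathbf Z$.

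To let attributes cause relationships, we designate a possibly empty set of entity attribute classes as *traits*. Every dependency into a trait, or into an ancestor of a trait, must stay on the same entity. Traits can therefore be drawn before any relationship exists.

**Definition 4.1 (Table)** A *table* over a set of rows $\mathcal R$ is given by finitely many weights $w(\rho,c)\ge0$, where $\rho\in\mathcal R$ and $c$ assigns values to the trait nodes of its skeleton. The distribution of its cells is
$$\Pr(x,y,z)\ \propto\ \sum_{\rho,c}w(\rho,c)\,\Pr\nolimits_\rho(c,x,y,z),$$
where $\Pr_\rho$ is the distribution of the ground graph and the total mass is assumed positive. A query is *valid on* $\mathcal R$ if the cells of $\mathbf X$ and $\mathbf Y$ are independent given those of $\mathbf Z$, for all parameters and all tables over $\mathcal R$.

**Example 4.1** Draw the traits, then the skeleton from any distribution given the traits, and then the remaining attributes. Keep any set of base items determined by the skeleton. The expected frequencies of the cells form a table in which each retained row has weight $\Pr(\sigma\mid c)$.

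Conversely, any weights on skeletons that each have a relationship arise in this way. Place the rows on disjoint sets of entities. With probability $\eta\,w(\rho,c)$, for a small constant $\eta$, build only the relationships of $\rho$ and keep its base item. Otherwise, build and keep nothing. □

Without traits, integer weights amount to choosing some of the base items of one skeleton. Dependence is preserved by small perturbations, so counterexamples can always use integer weights and strictly positive parameters.

## 5. Table Separation

A query can fail in three ways. Its two sides may share an unobserved variable, both may respond to the shape of the neighborhood, or both may reveal how the conditioning values are paired. We first show that there is no other way, and we then lift the three conditions to the model.

### 5.1 A Criterion on Ground Graphs

**Definition 5.1 (Side graphs)** Fix a row and a partition $\mathbf Z=\mathbf Z_1\cup\mathbf Z_2$ into possibly empty parts. Call a ground node *open* if it is not in $\mathbf Z|_b$. Let $V_1$ and $V_2$ be the smallest sets closed under taking open parents such that:

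- $V_1$ contains $\mathbf Z_1|_b$, the open nodes of $\mathbf X|_b$, and all open trait nodes;
- $V_2$ contains $\mathbf Z_2|_b$ and the open nodes of $\mathbf Y|_b$.

The *side graph* $G_i$ has nodes $V_i\cup\mathbf Z|_b$ and all labeled ground edges into $V_i$. Each node is labeled by its attribute class and by the columns that contain it, taken from $\mathbf X\cup\mathbf Z$ for $G_1$ and from $\mathbf Y\cup\mathbf Z$ for $G_2$. In $G_1$, each trait node also has a label of its own.

Let $\Gamma$ be the group of permutations of $\mathbf Z|_b$ that preserve every column. Let $\Gamma_i\le\Gamma$ consist of the restrictions of the automorphisms of $G_i$. The *size vector* of a row lists the number of instances of each column of $\mathbf Z$.

**Theorem 5.1** *Let $\mathcal R$ be any set of rows in which distinct columns of $\mathbf Z$ have disjoint instances. The query is valid on $\mathcal R$ if and only if the following holds for every size vector. After exchanging $\mathbf X$ and $\mathbf Y$ if necessary, there is a partition of $\mathbf Z$ such that, among the rows of $\mathcal R$ with that size vector,*

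*(a) $V_1\cap V_2=\emptyset$ in each row;*

*(b) all rows have isomorphic graphs $G_2$;*

*(c) $\Gamma_1\Gamma_2=\Gamma$ in each row.*

**Proof.** See Appendix A.

Condition (a) plays the role of *d*-separation. Condition (b) says that the shape of the row is irrelevant to one side. Condition (c) says that every rearrangement of the conditioning values is the product of one that side 1 cannot detect and one that side 2 cannot detect. For the rows of a given database, all three can be checked by finite search.

### 5.2 Abstracting over Regular Rows

In a skeleton that is a tree rooted at $b$, the *address* of an item is the sequence of classes on its path from $b$. A step from an entity class $E$ to a relationship class $R$ is *branching* if $\mathit{card}(R,E)=\text{MANY}$.

**Definition 5.2 (Plate)** The *plate* of an address, or of a column, is the longest prefix of its path that ends with a branching step. Addresses without a branching step form the *root plate*. A *top plate* has exactly one branching step. A plate is *counted* if it is the root plate or contains a column of $\mathbf Z$.

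In a tree, a terminal set consists of the ends of the walks that follow the relational path without backtracking. Such a walk climbs $k\ge0$ steps toward $b$, reaches an *apex*, and then descends.

**Definition 5.3 (Route)** Let $v=P.A$ be a column, and let $D.A'\to[I].A$ be a dependency. Each value of $k$ that is possible for a walk along $D$ from address $P$ defines a *route* $u\to v$, where $u=P'.A'$ and $P'$ is the address reached.

Routes correspond to the edges that the *extend* method places in the abstract ground graph. Let $\mathcal C$ be the smallest set of columns that contains the query, contains $u$ whenever it contains $v$ and $u\to v$ is a route, and contains every trait column $P.T$ whenever it contains some $P.A$. It is finite because the model is acyclic. Let $r$ exceed by one the largest number of hops in $\mathcal C$.

**Definition 5.4 (Regular row)** A row is *regular* if the items within $r$ hops of $b$ induce a tree, and every entity within $r-1$ hops takes part in each relationship class for which its cardinality is ONE.

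In a regular row, distinct columns of $\mathcal C$ have disjoint instances. The instances of a column correspond one-to-one to the items at the address of its plate, which we call the *members* of the plate. The root plate has one member.

A route is *aligned* if its two columns lie in or below the same top plate. There are three kinds of routes:

- A *uniform* route is one that is not aligned. It joins every instance of $u$ to every instance of $v$.
- A *rigid* route is an aligned route whose columns lie in one plate $q$, where either the apex lies in $q$ or $q$ is a top plate. It joins each member to itself if the apex lies in $q$, and to every other member otherwise.
- A *loose* route is any other aligned route.

**Definition 5.5 (Table graph)** The *table graph* is undirected. It has a column node $v$ and a mechanism node $f_v$ for each $v\in\mathcal C$, and a skeleton node $\star$. Its edges are as follows.

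| For each | Add |
|---|---|
| column $v$ | a solid edge $v-f_v$ |
| uniform route $u\to v$ | a dashed edge $u-f_v$ |
| rigid route $u\to v$ | a solid edge $u-f_v$ |
| loose route $u\to v$ | solid edges $u-\star$ and $f_v-\star$ |
| trait column $u$ | a solid edge $u-\star$ |
| column $u$ in an uncounted plate | a dashed edge $u-\star$ |

Repeated edges of the same kind are merged. The solid edges are partitioned into *blocks*: two distinct edges share a block exactly when they lie on a common solid cycle.

**Definition 5.6 (Table separation)** Delete the dashed edges at the column nodes of $\mathbf Z$, and split each of these nodes into one node for every block that meets it. The sets $\mathbf X$ and $\mathbf Y$ are *table-separated* by $\mathbf Z$ if no component of the resulting *split graph* meets both.

Conditioning on a bag thus blocks a path unless the path enters and leaves the bag along a common solid cycle.

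**Example 5.1** In the first example of Section 2, the routes from the co-workers to success and from a unit's other products to its revenue are loose. This gives the connection
$$\mathit{Competence}-f_{\mathit{Success}}-\star-f_{\mathit{Revenue}}-\mathit{Revenue}.$$
In the second example, $f_W-A_1-f_{W'}-A_2-f_W$ is a solid cycle, so neither bag blocks. If $W$ and $W'$ depended on $A_1$ alone, its bag would separate them. □

**Example 5.2** Suppose there are no traits. All routes into a column $[B].A$ are uniform, so its parent columns table-separate it from its other non-descendants. If all of $\mathcal C$ lies in the root plate, table separation reduces to the moralization criterion of Lauritzen et al. (1990), and hence to *d*-separation. □

### 5.3 Proof of Correctness

Two lemmas connect the table graph to the side graphs.

**Lemma 5.1** *If $\mathbf X$ and $\mathbf Y$ are table-separated by $\mathbf Z$, then the set of regular rows satisfies the condition of Theorem 5.1.*

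**Proof.** See Appendix A.

**Lemma 5.2** *If the set of regular rows whose skeletons are trees satisfies the condition of Theorem 5.1, then $\mathbf X$ and $\mathbf Y$ are table-separated by $\mathbf Z$.*

**Proof.** See Appendix A.

**Theorem 5.2** *For every schema, acyclic model, set of traits, and perspective, a query is valid on regular rows if and only if $\mathbf X$ and $\mathbf Y$ are table-separated by $\mathbf Z$. This can be decided in time linear in the size of the table graph.*

**Proof.** **Soundness**: Columns are disjoint in regular rows, so Lemma 5.1 and Theorem 5.1 show that a separated query is valid.

**Completeness**: A query that is valid on regular rows is valid on those whose skeletons are trees. By Theorem 5.1 and Lemma 5.2, it is separated.

Blocks and components can be computed in linear time (Hopcroft and Tarjan, 1973). ■

The size of the table graph is linear in the number of columns and routes in $\mathcal C$. It does not depend on the data, although it can be exponential in the size of the model, as the abstract ground graph can.

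**Corollary 5.1** *Suppose a query is table-separated and irregular rows carry a share $\delta<1$ of the mass of a table. Then the independence holds exactly once those rows are dropped, which changes the distribution by at most $\delta$ in total variation.*

**Proof.** The table is a mixture of its regular and irregular parts, with weights $1-\delta$ and $\delta$. ■

For instance, take an entity perspective, binary many-to-many relationships, and $n$ entities per class. Let the relationships form independently given the traits and any latent variables, each with probability $O(1/n)$. An irregular base item lies in a connected subgraph with $j$ entities and $j$ relationships, for some bounded $j$. The expected number of these subgraphs is $O(n^{j-1}n^{-j})$, so the table of all base items has $\delta=O(1/n)$.

## 6. No Graph Represents the Table by *d*-Separation

One might hope to repair the abstract ground graph by adding nodes for degrees and pairings. Consider any method that builds a directed graph from the model, the perspective, and $\mathbf Z$. Suppose it assigns a set of nodes to each column and answers queries by *d*-separation between the unions of these sets.

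**Theorem 6.1** *No such method is sound and complete for validity, either on regular rows or on all rows. This holds already for one many-to-many relationship and no traits.*

**Proof.** Give employees attributes $A_1,A_2,A_3$ without parents, and attributes $W_{ij}$ with parents $A_i,A_j$ on the same employee. Take the product perspective, use the columns of the product's developers, and let $\mathbf Z=\{A_1,A_2,A_3\}$.

For the query between $W_{13}$ and $W_{12}$, the solid graph has no cycle, and the two columns are table-separated. Every row has the same distribution as a regular row with equally many developers, so this query is valid on all rows. The same holds for $W_{13}$ and $W_{23}$.

A complete method must report both separations. Since *d*-separation between sets is defined node by node, it then separates $W_{13}$ from $\{W_{12},W_{23}\}$.

That query is not valid. Take two developers, fair bits $A_i$, and $W_{ij}=A_i\oplus A_j$. Given that all three conditioning bags are $\{0,1\}$, the cell of $W_{13}$ is $\{0,0\}$ or $\{1,1\}$ with equal probability, and the cells of $W_{12}$ and $W_{23}$ determine which. ■

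## 7. Model Assumptions and Related Work

*Short cycles and missing relationships*: Theorem 5.1 allows both, as long as the conditioning columns do not overlap. For validity on all rows, table separation is necessary but not sufficient. For example, two columns with the same attribute may intersect. Intersections are delicate even before pooling: Lee and Honavar (2015) showed that the abstract ground graph is incomplete for relational *d*-separation. Our proofs also apply to the path semantics of Lee and Honavar (2016), since Theorem 5.1 uses only the ground graph and the two semantics agree on trees.

*Choice of rows and values*: Soundness covers the table of all base items whenever they are regular. The counterexamples behind completeness may omit base items and may use large value sets. We do not characterize validity when either freedom is removed.

*Aggregation and heterogeneity*: Jensen et al. (2003) identified the spurious dependence caused by degree disparity. Lee and Honavar (2017) developed a test that accounts for relational structure. Our skeleton node is a regime indicator in the sense of Dawid (2002), and unpaired bags are the broken samples of DeGroot and Goel (1980). Roy and Salimi (2017) derive independencies of a join from those of its base relations. To our knowledge, no earlier work gives a complete criterion for a pooled table of bags.

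*Causes of relationships*: Traits cover homophily, whose confounding role was analyzed by Shalizi and Thomas (2011). We do not treat the existence of entities, or relationships caused by attributes that themselves depend on relationships.

*Feedback and interventions*: Ahsan et al. (2022) extend separation over all ground graphs to cyclic models, and Ejaz and Bareinboim (2026) study identification in relational structural causal models. Our results concern observational independence in acyclic models.

*Techniques*: We use the standard fact that the factors of a multilinear form involve disjoint groups of variables. We overcome parameter tying with random identifiers, a device also used for graph neural networks (Abboud et al., 2021).

## 8. Discussion

Propositionalization changes the independence structure of a relational model. Pooling makes the shape of a neighborhood a potential confounder, and bags do the same to the pairing of values. For regular rows, table separation accounts for both effects exactly.

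This gives a practical rule for checking a model on such rows. A dependence refutes the model if the query is table-separated. Otherwise, some parameters and some table produce a dependence under the model, whatever relational *d*-separation says. The main problems that remain are a lifted criterion for neighborhoods with short cycles and a description of the models that table independencies can distinguish.

## Appendix A. Proofs

### A.1 Proof of Theorem 5.1

**Sufficiency.** Fix cells $z$ and a row $\rho$ with the corresponding size vector. The set $V_1\cup V_2$ is closed under parents and contains all query and trait nodes. By (a), for every assignment $a$ of values to $\mathbf Z|_b$,
$$\sum_c w(\rho,c)\Pr\nolimits_\rho(c,x,y,a)=g_1(x,a)\,g_2(y,a).$$
Here $g_i$ is the product of the conditional probabilities of the nodes of $V_i$, summed over the values of its open nodes that produce the given cells. The weight is included in the sum for $g_1$. Each $g_i$ is invariant under the action of $\Gamma_i$ on $a$.

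Fix one assignment $a$ with cells $z$. Summing over all such assignments is the same, up to a factor depending only on $z$, as averaging over $\gamma a$ with $\gamma$ uniform in $\Gamma$. Independently, draw $\gamma_1$ and $\gamma_2$ uniformly from $\Gamma_1$ and $\Gamma_2$. By (c), $\gamma_1\gamma_2^{-1}$ is uniform in $\Gamma$, so $\gamma_1\gamma$ and $\gamma_2\gamma$ are independent and uniform. Hence
$$\mathbb E\big[g_1(x,\gamma a)g_2(y,\gamma a)\big]=\mathbb E\big[g_1(x,\gamma_1\gamma a)g_2(y,\gamma_2\gamma a)\big]=\mathbb E\,g_1(x,\gamma a)\cdot\mathbb E\,g_2(y,\gamma a).$$
By (b), the last factor is the same for all rows with this size vector. Summing over rows gives $\Pr(x,y,z)=\alpha(x,z)\beta(y,z)$, which is the required independence.

**Necessity.** Fix a size vector. There are finitely many choices of orientation and partition, and each choice that fails is refuted by at most two rows. We may therefore assume that $\mathcal R$ is finite and non-empty and that all its rows have this size vector. Let $L\ge2$ bound the number of nodes in their ground graphs.

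*Parameters.* Give each column of $\mathbf Z$ as many new symbols, called *tokens*, as it has instances. Let $z$ be the cells that consist of these tokens, and let $m$ be their total number. An attribute class $A$ has three kinds of values:

- the tokens of the columns with attribute $A$;
- the *records* $(A,k,p)$, where $k\in\{1,\dots,L\}$ is an identifier and $p$ is a tuple of parent bags, each of size at most $L$;
- a spare value, used when some parent bag is larger.

These sets are finite because the model is acyclic. Given parent bags $p$, a node takes each token $\zeta$ of its class with probability $\varepsilon h_\zeta(p)$. Otherwise it takes $(A,k,p)$ with $k$ uniform. The numbers $h_\zeta(p)\ge0$ are arbitrary, and $\varepsilon>0$ is small.

A *configuration* consists of a row, a bijective placement of each column's tokens on its instances, and an identifier for each open node. It determines the values of all nodes. The *view* $p_\zeta$ of a token is the tuple of parent bags at its node.

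The cells $z$ require at least $m$ tokens to be drawn. The coefficient of $\varepsilon^m$ in the unnormalized probability of $(x,y,z)$ is therefore
$$M_{xy}=\sum w(\rho,c)\,L^{-o(\rho)}\prod_\zeta h_\zeta(p_\zeta).$$
The sum runs over the configurations with cells $x$ and $y$, and $o(\rho)$ is the number of open nodes.

*Factorization.* Validity makes all $2\times2$ minors of $M$ vanish for positive $w$ and $h$, and hence identically. With new variables $s_x$ and $t_y$, put
$$\Phi=\sum_{x,y}s_xt_yM_{xy}.$$
Over the field of rational functions in $w$ and $h$, this is a linear form in $s$ times a linear form in $t$. By Gauss's lemma, no irreducible factor of the polynomial $\Phi$ involves both $s$ and $t$.

Moreover, $\Phi$ is homogeneous of degree one in each of the groups of variables $s$, $t$, $w$, and $h_\zeta$. Each group therefore occurs in exactly one irreducible factor. After exchanging $\mathbf X$ and $\mathbf Y$ if necessary, the irreducible factor $\Phi_2$ that contains $t$ contains neither $s$ nor $w$.

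Renaming the tokens of one column permutes the variables, fixes $\Phi$, and preserves the group $t$. It thus preserves $\Phi_2$ up to a scalar. The tokens whose groups occur in $\Phi_2$ consequently make up whole columns. Call these columns $\mathbf Z_2$, and call the others $\mathbf Z_1$.

Let the *observation* $O_1$ of a configuration consist of its row, its trait assignment, its cells $x$, and the views of the tokens of $\mathbf Z_1$. Let $O_2$ consist of its cells $y$ and the views of the tokens of $\mathbf Z_2$. The monomials of $\Phi$ are exactly the pairs $(O_1,O_2)$ that occur. Since $\Phi_2$ and $\Phi/\Phi_2$ have disjoint variables, we obtain:

> (∗) For any configurations $\omega$ and $\omega'$, some configuration has the observations $O_1(\omega)$ and $O_2(\omega')$.

*The three conditions.* Unfolding the records in $O_i$ lists the values of the nodes of $V_i$ together with their parent bags.

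For (a), apply (∗) within one row, with all identifiers equal to 1 in $\omega$ and to 2 in $\omega'$. An open node of $V_1\cap V_2$ would need both identifiers. The other nodes of $V_1$ and $V_2$ are disjoint by hypothesis.

For (b), property (∗) shows that all rows admit the same observations $O_2$. The largest number of distinct identifiers in such an observation is the number of open nodes of $V_2$, so this number is the same in all rows. Choose an observation that attains it. In any two rows that produce this observation, matching nodes with equal values gives an isomorphism between the graphs $G_2$.

For (c), let $\omega$ have distinct identifiers, and obtain $\omega'$ by moving its tokens according to some $\gamma\in\Gamma$. Let $\omega''$ be given by (∗). Matching values between $\omega$ and $\omega''$ gives an automorphism $\varphi_1$ of $G_1$. Matching values between $\omega'$ and $\omega''$ gives an automorphism $\varphi_2$ of $G_2$. Following each token shows that $\varphi_1=\varphi_2\gamma$ on $\mathbf Z|_b$. Thus $\Gamma=\Gamma_2\Gamma_1$, and taking inverses gives (c). ■

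### A.2 Proof of Lemma 5.1

The component of $\star$ in the split graph misses $\mathbf X$ or $\mathbf Y$. By symmetry, assume it misses $\mathbf Y$. Let side 2 be the union of the components that meet $\mathbf Y$, and let side 1 be the rest. Let $F_i$ consist of the columns whose mechanisms lie on side $i$, and put $\mathbf Z_i=\mathbf Z\cap F_i$.

**Condition (a).** A column outside $\mathbf Z$ is connected to its own mechanism and to the mechanism of each of its children, either directly or through $\star$. Each $F_i$ is therefore closed under parents outside $\mathbf Z$. Also, $F_2$ contains $\mathbf Y$, and $F_1$ contains $\mathbf X$ and the trait columns outside $\mathbf Z$.

It follows that $V_i$ consists of instances of $F_i$, with one exception: $V_1$ also contains the traits, and their ancestors, on items that carry no instance of $\mathcal C$. These nodes have no edges to the instances of $\mathcal C$, and we disregard them from now on. This proves (a).

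**Condition (b).** Since $\star$ is on side 1, every column of $F_2\cup\mathbf Z$ lies in a counted plate, and every route into $F_2$ is uniform or rigid. The size vector therefore determines $G_2$ up to isomorphism.

**Condition (c).** Each block stays connected in the split graph, so it lies on one side. Return to the unsplit graph, and let $H_i$ consist of the solid edges of side $i$ together with all nodes of $\mathbf Z$.

A component $K$ of $H_i$ that does not contain $\star$ lies in a single plate. Apply one permutation of that plate's members to all columns of $K$, and fix all other nodes. This preserves uniform routes. It preserves rigid routes into $F_i$, because they have both ends in $K$ or neither. No loose route into $F_i$ touches $K$, and for $i=1$ there is no trait in $K$. We therefore obtain an automorphism of $G_i$.

Form a bipartite multigraph whose vertices are the components of $H_1$ and of $H_2$. Each $v\in\mathbf Z$ is an edge between the components $K_1(v)$ and $K_2(v)$ that contain it.

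This multigraph is a forest. A cycle in it would give vertex-disjoint paths in $H_1$ and vertex-disjoint paths in $H_2$ whose union is non-empty and has only even degrees. That union contains a solid cycle. The cycle lies in one block, and so on one side, which is impossible because vertex-disjoint paths contain no cycle.

Now let $\gamma\in\Gamma$ act on column $v$ by $\gamma_v$. Root each tree of the forest, using the component of $\star$ as the root where it occurs. Assign the identity to each root. Working outward, solve
$$\gamma_v=\pi_{K_1(v)}\,\pi_{K_2(v)}$$
for the permutation of the next component. The permutations on side $i$ together define an element of $\Gamma_i$, so $\gamma\in\Gamma_1\Gamma_2$. ■

### A.3 Proof of Lemma 5.2

**Two trees.** Choose $N>(r+1)|\mathcal C|$ and integers $2\le d_1<\dots<d_N$, with $d_1$ large as specified below. We build two regular rows that realize all addresses of at most $r$ hops. Relationships at the last level are completed with new entities.

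In the tree $\tau$, each top plate has $N$ members. The $j$th member and everything below it form *copy* $j$. Within copy $j$, every branching step leads to $d_j$ items.

The tree $\tau'$ has as many members as $\tau$ in every plate. One member of each plate is special, and it lies below the special member of the plate above. Every other member has two items at each branching step. The special member takes the remainder, which is at least two.

Take the orientation and partition that the hypothesis provides for the common size vector of these rows. Let $F_1$ be the closure, under parents outside $\mathbf Z$, of $\mathbf X\cup\mathbf Z_1$ and the trait columns in $\mathcal C\setminus\mathbf Z$. Let $F_2$ be the same closure of $\mathbf Y\cup\mathbf Z_2$. Then $F_1\cup F_2=\mathcal C$.

In both trees, every branching step leads to at least two items. Each instance of $u$ therefore has a child along each route $u\to v$, and $V_i$ contains all instances of $F_i$. By (a), $F_1$ and $F_2$ are disjoint. We say that a route belongs to *side* $i$ if it ends in $F_i$.

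**Counting neighbors.** Fix a side, a column $u$ outside the root plate, a dependency, and a direction (parents or children). Read the corresponding routes starting from $u$. They follow the same sequence of classes and differ in the number $k$ of climbing steps, so they reach different columns.

Let $e$ be the number of branching steps in the descent of such a route. If routes with $k<k'$ both exist, then step $k+1$ can be taken both upward and downward, so it is branching. Hence $e$ strictly decreases as $k$ increases.

For an instance of $u$ in copy $j$ of $\tau$, the number of neighbors that a route supplies is:

- independent of $j$, if the route is uniform;
- $d_j^{\,e}$ or $(d_j-1)d_j^{\,e-1}$, if its apex is outside the root plate;
- $\big(\sum_l d_l^{\,e-1}\big)-d_j^{\,e-1}$, if it is aligned and its apex is in the root plate.

Up to an additive constant, these are polynomials in $d_j$. Call the exponent $e$ in the second case, or $e-1$ in the third, the *spread* of the route from $u$. There is at most one route of the third kind, and it climbs farther than those of the second. The aligned routes under consideration therefore have distinct spreads. An aligned route is rigid exactly when its spread is zero from both ends.

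If some route has positive spread, the total number of neighbors is a non-constant polynomial in $d_j$. Only finitely many polynomials arise, up to additive constants, from single routes and from such totals. We choose $d_1$ so that all the non-constant ones are strictly monotone from $d_1$ onward. Then:

> (†) If a route has positive spread from $u$, the copy of an instance of $u$ is determined by the number of its neighbors along that route. It is also determined by the total number of its neighbors in the side graph for that dependency and direction.

**Step 1: No loose route belongs to side 2.** Otherwise, by (†), the number of neighbors for some dependency and direction takes at least $N$ values in the graph $G_2$ of $\tau$.

In $\tau'$, two instances of a column that lie below the same special members are related by an automorphism of the rooted tree. The same number of neighbors thus takes at most $(r+1)|\mathcal C|<N$ values there. This contradicts (b).

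**Step 2: Every column of $F_2$ lies in a counted plate.** Suppose $u\in F_2$ does not. Add one member to its plate in $\tau$, together with only the non-branching steps needed for regularity. The size vector does not change.

By Step 1, a chain of uniform and rigid routes leads from $u$ to $\mathbf Y\cup\mathbf Z_2$, passing through no earlier column of $\mathbf Z$. Along each of these routes, every instance still has a child. The new instance of $u$ therefore joins $V_2$, and all the old nodes remain in it. This contradicts (b).

Place the mechanisms of $F_i$ and the column nodes of $F_i\setminus\mathbf Z$ on side $i$, and place $\star$ on side 1. By the closure and disjointness of the $F_i$ and by Steps 1 and 2, no edge of the table graph joins the two sides. Every edge has an endpoint outside $\mathbf Z$, and we give it the side of that endpoint.

**Step 3: How automorphisms propagate.** Call a column a *port* of side 1 if it is a trait or an end of a loose route. Side 2 has no ports. Let $\varphi$ be an automorphism of $G_i$ in $\tau$ that maps the instances of a non-root column $u$ to themselves.

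(i) *If $u$ is not a port of side $i$ and a rigid route of side $i$ joins $u$ and $u'$, then $\varphi$ also preserves $u'$ and induces the same permutation of members on both columns.*

For this dependency and direction, all aligned routes at $u$ are rigid. Their spreads are distinct, so there is only one. The instances of $u'$ are therefore exactly the nodes adjacent in this way to some but not all instances of $u$. The edges between the two columns join equal members, or else exactly the unequal members. The claim follows.

(ii) *If $i=1$ and $u$ is a port, then $\varphi$ keeps each instance of $u$ in its copy.*

Trait nodes are fixed, so consider a loose route between $u$ and some $u'$. If any route with its dependency and direction has positive spread from $u$, the claim follows from (†). Otherwise, the loose route is the only aligned one, and $\varphi$ preserves $u'$ as in (i).

In that case the route has positive spread from $u'$. By (†), the number of neighbors within $u$ determines the copy of an instance of $u'$, so $\varphi$ preserves copies on $u'$. An instance of $u$ has its neighbors in $u'$ either in its own copy alone or in exactly the other copies, according to the kind of route. Its copy is therefore preserved too.

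**Step 4: No solid cycle has edges on both sides.** Suppose one does. Apart from $\star$, it lies in a single plate. This is not the root plate, where mechanisms have only one solid edge. The cycle changes sides only at nodes of $\mathbf Z$, and we let $v$ be one such node.

Let $\gamma\in\Gamma$ exchange two instances of $v$ that lie in different copies. By (c), there are automorphisms $\varphi_i$ of $G_i$ with $\varphi_1=\varphi_2\gamma$ on $\mathbf Z|_b$. In particular, $\varphi_1$ and $\varphi_2$ agree on every other column of $\mathbf Z$.

Cut the cycle at its nodes in $\mathbf Z$. Each resulting segment lies on one side $i$. Reading each mechanism $f_u$ as the column $u$, consecutive columns of the segment are equal or joined by a rigid route of side $i$. The neighbors of $\star$ are ports.

If a segment has no port of its side, then (i) shows that $\varphi_i$ induces the same permutation at its two ends. If it has a port, apply (i) from each end up to the first port, and then apply (ii). This shows that $\varphi_1$ preserves copies at both ends.

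Now go around the cycle. If no segment has a port, then $\varphi_1=\varphi_2$ on $v$. If some segment has a port, then both $\varphi_1$ and $\varphi_2$ preserve copies on $v$. Either conclusion contradicts the choice of $\gamma$.

By Step 4, every block lies on one side. The split graph therefore has no path between the two sides, and $\mathbf X$ and $\mathbf Y$ are table-separated by $\mathbf Z$. ■

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

R. Ahsan, D. Arbour, and E. Zheleva. Relational causal models with cycles: Representation and reasoning. arXiv:2202.10706, 2022.

A. P. Dawid. Influence diagrams for causal modelling and inference. *International Statistical Review*, 70, 2002.

M. H. DeGroot and P. K. Goel. Estimation of the correlation coefficient from a broken random sample. *Annals of Statistics*, 8, 1980.

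A. Ejaz and E. Bareinboim. Relational structural causal models. arXiv:2606.14892, 2026.

D. Geiger and J. Pearl. On the logic of causal models. *UAI*, 1988.

J. Hopcroft and R. Tarjan. Efficient algorithms for graph manipulation. *Communications of the ACM*, 16, 1973.

D. Jensen, J. Neville, and M. Hay. Avoiding bias when aggregating relational data with degree disparity. *ICML*, 2003.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

S. Lee and V. Honavar. Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. arXiv:1508.02103, 2015.

S. Lee and V. Honavar. A characterization of Markov equivalence classes of relational causal models under path semantics. *UAI*, 2016.

S. Lee and V. Honavar. A kernel conditional independence test for relational data. *UAI*, 2017.

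M. Maier, K. Marazopoulou, and D. Jensen. Reasoning about independence in probabilistic models of relational data. arXiv:1302.4381, 2013a.

M. Maier, K. Marazopoulou, D. Arbour, and D. Jensen. A sound and complete algorithm for learning causal models from relational data. *UAI*, 2013b.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

S. Roy and B. Salimi. A framework for inferring causality from multi-relational observational data using conditional independence. arXiv:1708.02536, 2017.

C. R. Shalizi and A. C. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research*, 40, 2011.
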